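\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{{\rm i}}
\newcommand{\ee}{{\rm e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\begin{document}

\title{Root-$n$ specification tests without side information for regression models with a bounded mismeasured regressor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proposes a specification test for parametric regression models in which a scalar regressor is measured once, with a classical error of unknown distribution. The test uses no repeated measurements, instruments or validation data. The error may be asymmetric, and the response may be heteroskedastic or binary. In exchange, the regressor must have a twice continuously differentiable density, bounded away from zero, on an unknown compact interval, and the regression function must satisfy explicit nondegeneracy conditions. Two cases are covered. For ordinary smooth errors, the null is a general smooth parametric model. For sub-Gaussian errors, including normal ones, it is a polynomial of degree at most two, or of higher degree under a condition on its roots. In both cases a multiplier bootstrap gives asymptotically exact size, and the test has nontrivial power against every bounded $n^{-1/2}$ local alternative that is not tangent to the model. The same conditions yield a root-$n$ asymptotically normal estimator of all regression parameters. In contrast, in a linear model with normal regressor and normal errors, no test that is locally valid without side information has such power.
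\end{abstract}

\section{Introduction}

Specification testing is well developed for regressors that are observed exactly; see, e.g., Bierens (1982), Bierens and Ploberger (1997), and Stute (1997). When the regressor is mismeasured, the available tests rely on outside information about the error. Hall and Ma (2007), Song (2008), Ma et al.\ (2011), and Otsu and Taylor (2021) either take its distribution as known or learn it from additional data. Many data sets, however, contain only one noisy measurement per subject.

Our starting point is the work of Song and Yuan (2025). They construct integrated conditional moment (ICM) tests from deconvoluted residuals and remove the effect of parameter estimation by an orthogonal projection, in the spirit of Escanciano and Goh (2014) and Sant'Anna and Song (2019). This gives power against $n^{-1/2}$ alternatives and leads to a multiplier bootstrap. For an unknown error distribution, they require a second measurement and a symmetric error, as do Song and Yuan (2026) in testing for heteroskedasticity. We ask whether the same properties can be obtained with neither.

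A separate literature studies identification without side information. Reiers{\o}l (1950) and Schennach and Hu (2013) use independence between the regressor and the regression disturbance, which excludes heteroskedastic and binary responses. Delaigle and Hall (2016) use symmetry of the error, and Ben-Moshe et al.\ (2017) use a correctly measured covariate. Bertrand et al.\ (2019) use bounded support to recover the variance of a normal error. Closest to our identification argument is Gassiat et al.\ (2022), who identify a light-tailed multivariate signal under unknown noise through a condition on the complex zeros of its Laplace transform, and estimate its density at a logarithmic rate. The cross-multiplication identity used below, and the condition that two transforms have no common zero, are classical in blind channel identification; see Xu et al.\ (1995). None of these papers provides an omnibus specification test with root-$n$ power.

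In this paper, we construct such a test. We assume that the regressor has a $C^2$ density, bounded away from zero, on an unknown compact interval. The null regression function must take different values and have nonzero slopes at the two endpoints, and it must satisfy the no-common-zero condition, which holds for an open dense set of densities. We treat smooth parametric models under ordinary smooth errors, and polynomials under sub-Gaussian errors, with a root condition when the degree exceeds two. Under these assumptions, the test has asymptotically exact size and detects every bounded $n^{-1/2}$ departure that is not tangent to the model. Tangent departures amount, to first order, to a change of the parameter. Ignorance of the error distribution therefore costs neither the parametric rate nor any direction of local power. We also obtain an asymptotically linear estimator of the full parameter vector.

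The method involves no deconvolution. We convolve the residuals with a candidate density for the regressor, which makes the error distribution a common factor of the moment conditions. We then project out the parameter and the entire unknown density. The main difficulty is to show that this infinite-dimensional projection removes the estimation effect but no genuine alternative. This follows from a rigidity property, Lemma \ref{l.key}. For ordinary smooth errors we prove it through an estimate for an operator that degenerates at the edge of the support. For sub-Gaussian errors we classify the entire solutions of a differential equation.

Section \ref{s.frame} constructs the test, and Section \ref{s.asy} gives its asymptotic theory. Section \ref{s.unb} shows what fails for a normal regressor. Section \ref{s.boot} treats the bootstrap, Section \ref{s.ex} gives examples, and Section \ref{s.con} concludes. All proofs are in the appendices.

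\section{The testing framework}\label{s.frame}

\subsection{The testing problem}

We observe a random sample $\{(Y_i,W_i)\}_{i=1}^n$ from
\begin{equation}\label{model}
Y=m(X)+U,\quad \E[U|X]=0,\qquad W=X+\epsilon,\quad \E[\epsilon]=0,
\end{equation}
where $\epsilon$ is independent of $(Y,X)$. The distribution of $\epsilon$, the density $f$ of $X$, and its support $[a,b]$ are unknown. Given a family $g_\theta=g(\cdot;\theta)$, $\theta\in\Theta\subset\R^d$, we test
\[
H_0:\ m=g_{\theta_0}\text{ on }[a,b]\text{ for some }\theta_0\in\Theta
\]
against its negation $H_1$.

Fix a constant $K>1$, which may be large. Let $\cF$ be the set of densities that vanish outside some subinterval of $[-K,K]$ and, on that subinterval, are $K$-Lipschitz with values in $[1/K,K]$. The set $\cF$ is compact in $L^1$, and convergence within it implies convergence of the endpoints.

For a compactly supported function or distribution $v$, write $M_v(z)=\int\ee^{zx}v(x)\,dx$, $z\in\C$. Write $M_\epsilon(z)=\E[\ee^{z\epsilon}]$ where it exists. For any $p\in\cF$, independence gives
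\begin{equation}\label{cross}
\E\int\bigl(Y-g(x;\theta)\bigr)\ee^{z(W+x)}p(x)\,dx
=M_\epsilon(z)\bigl[M_{mf}(z)M_p(z)-M_f(z)M_{g_\theta p}(z)\bigr].
\end{equation}
Under $H_0$ the bracket vanishes at $(\theta,p)=(\theta_0,f)$, whatever the error distribution. We add the restriction $\E W=\E X$, which fixes the location, and define
\[
\psi_i(x;\theta)=\Bigl(\bigl(Y_i-g(x;\theta)\bigr)\ee^{z(W_i+x)},\ W_i-x\Bigr),\qquad
S_n(\theta,p)=\frac1n\sum_{i=1}^n\int\psi_i(x;\theta)p(x)\,dx.
\]
The first component of $S_n$ is a convoluted residual-marked empirical process indexed by $z\in\Pi$. We use one of two choices of index set and weight:
\begin{align}
\Pi&=\ii\R, & w(z)&=(1+|z|^2)^{-1} &&\text{for ordinary smooth errors},\label{wO}\\
\Pi&=\C, & w(z)&=\exp(-|z|^3) &&\text{for sub-Gaussian errors}.\label{wS}
\end{align}
For $j\in\{1,3\}$, let $\HH_j$ be the real Hilbert space of pairs $(y,c)$, with $y:\Pi\to\C$ and $c\in\R$, normed by
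\[
\|(y,c)\|_j^2=\int_\Pi|y|^2w^j+c^2 .
\]
The integral is taken with respect to Lebesgue measure on $\Pi$.

\subsection{A projection approach}

Let $(\hat\theta,\hat f)$ be a measurable minimizer of $\|S_n(\theta,p)\|_1$ over $\Theta\times\cF$. The fitted process $\hat S_n=S_n(\hat\theta,\hat f)$ carries estimation effects from both $\hat\theta$ and $\hat f$. Their directions are estimated, respectively, by
\[
\dot S_n=\frac{\partial S_n(\hat\theta,\hat f)}{\partial\theta^\top}
\qquad\text{and}\qquad
\hat e(x)=\frac1n\sum_{i=1}^n\psi_i(x;\hat\theta).
\]
We remove these directions in the weaker norm of $\HH_3$. Regard $\dot S_n$ as a linear map from $\R^d$ to $\HH_3$, let $\top$ denote adjoints, and put $(y\otimes y)y'=\langle y,y'\rangle y$. Define
\[
\hat B_0=\int\hat e(x)\otimes\hat e(x)\hat f(x)\,dx,\qquad
\hat B=\hat B_0+\dot S_n\dot S_n^\top,\qquad
\hat\cP=\tau_n(\tau_nI+\hat B)^{-1},
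\]
where $\tau_n>0$ tends to zero. Thus $\hat\cP$ is a Tikhonov-regularized projection; see Carrasco and Florens (2000) for such regularization with a continuum of moments. The test statistic is
\[
CvM_n=n\|\hat\cP\hat S_n\|_3^2 .
\]

\section{Asymptotic theory}\label{s.asy}

Call a function $m$ \emph{regular for $f$} if it is Lipschitz on $[a,b]$, $m(a)\ne m(b)$, and $M_f$ and $M_{mf}$ have no common zero in $\C$. Write $g_0=g_{\theta_0}$ and $\dot g=\partial g(\cdot;\theta_0)/\partial\theta$.

\subsection{Asymptotic null distribution}

\begin{assumption}\label{a.D}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The sample is i.i.d.\ from \eqref{model}, $\E[Y^2+\epsilon^2]<\infty$, and $\operatorname{Var}(Y|X)>0$ a.s.
\item $f\in\cF$, and $f$ is twice continuously differentiable on $[a,b]$.
\item $\Theta$ is compact, and $g$ is infinitely differentiable on $\R\times\Theta'$ for some open $\Theta'\supset\Theta$.
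\item $\tau_n\to0$ and $\tau_n^2\log n\to\infty$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a.N}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $g_0$ is regular for $f$, and $g_0'(a)g_0'(b)\neq0$.
\item $g_\theta=g_0$ on $[a,b]$ only if $\theta=\theta_0$, and the components of $\dot g$ are linearly independent on $[a,b]$.
\end{enumerate}
\end{assumption}

Assumption \ref{a.D}(ii) is a familiar design condition in nonparametric regression. Here it has a substantive role, because the jumps of $f$ at $a$ and $b$ take the place of side information. Assumption \ref{a.N}(ii) would be needed even if $X$ were observed. Regularity is examined in Section \ref{s.ex}. The next two assumptions are alternatives to one another.

\begin{assumption}[Ordinary smooth case]\label{a.O}
The choice \eqref{wO} is used. For some $\beta\ge0$ and $0<c\le C$,
\[
c(1+|t|)^{-\beta}\le|M_\epsilon(\ii t)|\le C(1+|t|)^{-\beta},\qquad t\in\R .
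\]
\end{assumption}

\begin{assumption}[Sub-Gaussian case]\label{a.S}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The choice \eqref{wS} is used, and $M_\epsilon(t)\le C\ee^{Ct^2}$ for some $C$ and all real $t$.
\item $g_0$ is a polynomial. If its degree exceeds two, the following root condition holds: $g_0(x)\ne g_0(a)$ for real $x<a$; $g_0(x)\ne g_0(b)$ for real $x>b$; and no horizontal line in $\C$ other than $\R$ contains both a root of $g_0-g_0(a)$ and a root of $g_0-g_0(b)$.
\end{enumerate}
\end{assumption}

The procedure does not use $\beta$, $c$ or $C$. Assumption \ref{a.O} covers Laplace errors, centered gamma errors and the absence of error. Assumption \ref{a.S}(i) covers normal errors and all bounded errors, including discrete ones.

Let $S(\theta,v)$ denote the expectation of $S_n(\theta,v)$ under $H_0$; it is linear in $v$. For bounded $h$, put
\[
\Lambda(h)=(M_\epsilon M_fM_{hf},\,0),\qquad \zeta_i=\int\psi_i(x;\theta_0)f(x)\,dx .
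\]
Let $\cT_0$ be the closure of $\{S(\theta_0,v):v\in L^2[a,b]\}$ in $\HH_3$, and let $\cT=\cT_0+\{\Lambda(\gamma^\top\dot g):\gamma\in\R^d\}$. Denote by $\cP_0$ and $\cP$ the orthogonal projections onto $\cT_0^\perp$ and $\cT^\perp$. Finally, let $\G$ be a centered Gaussian element of $\HH_3$ with the covariance of $\zeta_1$.

\begin{theorem}\label{t.null}
Suppose that Assumptions \ref{a.D} and \ref{a.N} hold, together with Assumption \ref{a.O} or \ref{a.S}. Then, under $H_0$, $\hat\theta-\theta_0=O_p(n^{-1/2})$ and
\[
\sqrt n\,\hat\cP\hat S_n=\frac1{\sqrt n}\sum_{i=1}^n\cP\zeta_i+o_p(1)\Longrightarrow\cP\G\quad\text{in }\HH_3 .
\]
Hence $CvM_n\to_d\|\cP\G\|_3^2$. The limiting distribution function is continuous, and it is strictly increasing on $(0,\infty)$.
\end{theorem}

\subsection{Asymptotic power}

Consider the local alternatives under which $Y$ is replaced by a response $Y_{(n)}$ with
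\[
H_{1n}:\quad \E[Y_{(n)}|X]=g_0(X)+\frac{\Delta(X)}{\sqrt n},\qquad \E\bigl[(Y_{(n)}-Y)^2\bigr]\to0 .
\]
Here $\Delta$ is bounded and measurable, $Y$ satisfies $H_0$, and $\epsilon$ is independent of $(Y,Y_{(n)},X)$. This formulation covers additive shifts of $Y$ as well as shifts of a binary success probability.

\begin{theorem}\label{t.local}
Under the assumptions of Theorem \ref{t.null} and $H_{1n}$,
\[
\sqrt n\,\hat\cP\hat S_n\Longrightarrow\cP\G+\mu_\Delta,\qquad \mu_\Delta=\cP\Lambda(\Delta).
\]
Moreover, $\mu_\Delta=0$ if and only if $\Delta=\gamma^\top\dot g$ almost everywhere on $[a,b]$ for some $\gamma\in\R^d$.
\end{theorem}

The last assertion is the central result. Although the densities of $X$ and $\epsilon$ are both unknown, they cannot absorb any bounded departure from the model. No smoothness of $\Delta$ is required.

\begin{theorem}\label{t.fixed}
Suppose that Assumption \ref{a.D} holds, together with Assumption \ref{a.O} or \ref{a.S}(i). Under $H_1$, if $m$ is regular for $f$, then $CvM_n\to\infty$ in probability.
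\end{theorem}

An exact projection can annihilate a fixed departure that is collinear with the score, as Song and Yuan (2025) point out. This cannot happen here, because $\hat\cP$ shrinks any direction by at most a logarithmic factor.

\subsection{Estimation of the regression parameters}

The same construction gives inference on $\theta_0$. Put $\hat\cP_0=\tau_n(\tau_nI+\hat B_0)^{-1}$, $\hat\Gamma=\hat\cP_0\dot S_n$, and
\[
\tilde\theta=\hat\theta-(\hat\Gamma^\top\hat\Gamma)^{-1}\hat\Gamma^\top\hat S_n,\qquad
\hat\zeta_i=\int\psi_i(x;\hat\theta)\hat f(x)\,dx .
\]
Define $\Gamma:\R^d\to\HH_3$ by $\Gamma\gamma=-\cP_0\Lambda(\gamma^\top\dot g)$.

\begin{theorem}\label{t.est}
Under the assumptions of Theorem \ref{t.null} and $H_0$, the map $\Gamma$ is injective and
\[
\sqrt n(\tilde\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^nl_i+o_p(1)\to_dN(0,\Sigma),\qquad l_i=-(\Gamma^\top\Gamma)^{-1}\Gamma^\top\zeta_i .
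\]
The matrix $\Sigma=\E[l_1l_1^\top]$ is positive definite. Its sample analog based on $\hat\Gamma$ and $\hat\zeta_i$ is consistent.
\end{theorem}

\section{Case of an unbounded regressor}\label{s.unb}

Some restriction on the design is needed by any test whose size is stable under local perturbations of the null. To see this, let $\mathcal N_n(C)$ be the set of laws of $(Y,W)$ generated by \eqref{model} in the following way. The regression is $m(x)=c+x$ with $|c|\le C/\sqrt n$, and the densities of $(X,U)$ and $\epsilon$ lie within a factor $1\pm C/\sqrt n$ of the standard normal densities on $\R^2$ and $\R$.

\begin{theorem}\label{t.imp}
Let $\phi_n$ be tests based on $\{(Y_i,W_i)\}_{i=1}^n$ such that, for every $C$,
\[
\limsup_{n\to\infty}\sup_{P\in\mathcal N_n(C)}\E_P[\phi_n]\le\alpha .
\]
Let $X,U,\epsilon$ be independent standard normal variables, and let $Y=X+\Delta(X)/\sqrt n+U$ with $\Delta$ bounded. Then $\limsup_n\E[\phi_n]\le\alpha$.
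\end{theorem}

In this model no bounded direction is detectable at the parametric rate, whereas in Theorem \ref{t.local} every nontangent one is.

\section{Multiplier bootstrap}\label{s.boot}

Let $V_1,\dots,V_n$ be i.i.d.\ standard normal multipliers, independent of the sample, and define
\[
CvM_n^*=\Bigl\|\frac1{\sqrt n}\sum_{i=1}^nV_i\,\hat\cP\hat\zeta_i\Bigr\|_3^2 .
\]
For $\alpha\in(0,1)$, let $c_{n,\alpha}^*$ be its conditional $(1-\alpha)$-quantile. We reject $H_0$ when $CvM_n>c^*_{n,\alpha}$. Nothing is re-estimated across bootstrap draws.

\begin{theorem}\label{t.boot}
Under the assumptions of Theorem \ref{t.null}, the rejection probability converges to $\alpha$ under $H_0$. Under $H_{1n}$, it converges to a limit strictly larger than $\alpha$ unless $\Delta=\gamma^\top\dot g$ a.e.\ on $[a,b]$ for some $\gamma$. Under the assumptions of Theorem \ref{t.fixed}, it converges to one.
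\end{theorem}

\section{Examples}\label{s.ex}

\begin{proposition}\label{p.gen}
Let $m$ be Lipschitz on $[a,b]$ with $m(a)\ne m(b)$.
\begin{enumerate}[label=(\roman*)]
\item If $m$ is monotone, it is regular for every density proportional to $\ee^{\lambda x}$ on $[a,b]$, $\lambda\in\R$.
\item The densities for which $m$ is regular are open and dense among the positive densities in $C^2[a,b]$.
\end{enumerate}
\end{proposition}

Suppose, for instance, that $X$ is uniform or truncated exponential, without the researcher knowing this. Under Laplace or gamma errors, the results then apply to every logit, probit or log-linear mean with a nonzero slope. Under normal errors, they apply to every linear or quadratic mean whose derivative does not vanish on $[a,b]$. A cubic example is $g_0(x)=x^3+x$ on $[0,1]$, for which the relevant nonreal roots have imaginary parts $\pm1$ and $\pm\sqrt7/2$.

The linear model shows where the information comes from. If $X$ is uniform on $[0,1]$, then $\E[\ee^{2\pi\ii jX}]=0$ for every integer $j\ne0$. Hence $\ee^{2\pi\ii jW}$ is uncorrelated with both $\epsilon$ and $U$. The mismeasured variable thus generates infinitely many valid instruments for itself.

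\section{Conclusion}\label{s.con}

For a bounded regressor whose smooth density stays away from zero, and for the nondegenerate models in Assumptions \ref{a.N}--\ref{a.S}, root-$n$ specification testing and estimation need neither a known error distribution nor repeated measurements. The results are pointwise in the data-generating process. They do not cover nonpolynomial models under normal errors or densities that vanish at their endpoints. The preliminary minimization is nonconvex, and we have not studied finite-sample performance or the practical choice of $\tau_n$. These questions, and the extension to several regressors, remain open.

\appendix

\section{Definitions and notation}

The constants $c,C>0$ may change from line to line, and $\asymp$ means that a ratio lies between two such constants. We abbreviate $g=g_0$, $M=M_f$, $N=M_{gf}$ and $L=b-a$. The function $f$ is extended by zero outside $[a,b]$. For a compactly supported distribution $v$, define
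\[
Tv=f*(gv)-(gf)*v .
\]
By \eqref{cross},
\begin{equation}\label{ST}
S(\theta_0,v)=\int e(x)v(x)\,dx=\Bigl(-M_\epsilon M_{Tv},\ \int(\E X-x)v(x)\,dx\Bigr),
\end{equation}
where $e(x)=\bigl(M_\epsilon[N-g(x)M]\ee^{zx},\ \E X-x\bigr)$. In particular $S(\theta_0,f)=0$. A Taylor expansion in $\theta$ gives, in $\HH_1$,
\begin{equation}\label{taylor}
S(\theta,p)=S(\theta_0,p-f)-\Lambda\bigl((\theta-\theta_0)^\top\dot g\bigr)+o(|\theta-\theta_0|)
\quad\text{as }(\theta,p)\to(\theta_0,f).
\end{equation}

The Sobolev space $H^s$ has norm $\|v\|_{(s)}^2=\int|M_v(\ii t)|^2(1+t^2)^s\,dt$. We use three standard facts. Multiplication by a $C_c^\infty$ function is bounded on $H^s$. A bounded subset of $H^s$ with supports in a fixed bounded interval is relatively compact in $H^{s-1}$. Finally,
\begin{equation}\label{sob}
\|v\|_{(s)}^2=\|v\|_{(s-1)}^2+\|v'\|_{(s-1)}^2 .
\end{equation}
For $j\in\{1,3\}$, put
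\[
[v]_j=\|v\|_{(-\beta-j-2)}\ \text{ under Assumption \ref{a.O}},\qquad
[v]_j=\sup_{|z|\le1}|M_v(z)|\ \text{ under Assumption \ref{a.S}}.
\]

Let $F_n(z)=n^{-1}\sum_i\ee^{zW_i}$ and $G_n(z)=n^{-1}\sum_iY_i\ee^{zW_i}$. For a finite signed measure $v$ on $[-K,K]$,
\begin{equation}\label{noise}
S_n(\theta,v)-\E S_n(\theta,v)=\Bigl((G_n-\E G_n)M_v-(F_n-\E F_n)M_{g_\theta v},\ (\bar W-\E W)\textstyle\int v\Bigr).
\end{equation}
Under Assumption \ref{a.D} and either \ref{a.O} or \ref{a.S}(i), we have
\begin{equation}\label{mom}
\E\Bigl[(1+Y^2)\int_\Pi|\ee^{z\epsilon}|^2\ee^{4K|\re z|}w\Bigr]<\infty .
\end{equation}
Also $|M_v(z)|\le\ee^{K|\re z|}\|v\|_{TV}$. A variance calculation therefore shows that \eqref{noise} is a linear function of the pair $(v,g_\theta v)$ whose operator norm, from total variation to $\HH_1$, is $O_p(n^{-1/2})$. This holds under $H_0$, $H_{1n}$ and $H_1$.

\section{Proofs of theorems}

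\begin{proof}[Proof of Theorems \ref{t.null} and \ref{t.local}]
The null is the special case $Y_{(n)}=Y$, $\Delta=0$. Lemma \ref{l.exp}(i) gives the rate of $\hat\theta$. By part (ii) of that lemma $\sqrt n\hat S_n$ is asymptotically tight, so part (iii) allows us to replace $\hat\cP$ by $\cP$. Hence
\[
\sqrt n\,\hat\cP\hat S_n=n^{-1/2}\textstyle\sum_i\cP\zeta_i+\cP\Lambda(\Delta)+o_p(1).
\]
The $\zeta_i$ are i.i.d., centered and square integrable, so the central limit theorem in Hilbert space gives both limits.

Next, $\mu_\Delta=0$ if and only if $\Lambda(\Delta-\gamma^\top\dot g)\in\cT_0$ for some $\gamma$. By Lemma \ref{l.loc}(ii), this is equivalent to $\Delta=\gamma^\top\dot g$ a.e.

It remains to show nondegeneracy. For $y\in\HH_3$ we can write $\langle y,\zeta_1\rangle=Y_1A_1(W_1)+A_2(W_1)$, where $\E[h(X)A_1(W)]=\langle y,\Lambda(h)\rangle$ for bounded $h$. Its variance is at least $\E[\operatorname{Var}(Y|X)A_1(W)^2]$. Therefore
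\begin{equation}\label{nondeg}
\langle y,\Lambda(h)\rangle\ne0\text{ for some bounded }h\quad\text{implies}\quad\operatorname{Var}\langle y,\zeta_1\rangle>0 .
\end{equation}
Taking $y=\cP\Lambda(h)$ with $h$ outside the span of $\dot g$ shows that $\cP\G$ is not identically zero. The squared norm of such a centered Gaussian element has a distribution function with the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.fixed}]
By Lemma \ref{l.id}, the continuous function $\|\E S_n(\theta,p)\|_3$ has no zero on the compact set $\Theta\times\cF$. By \eqref{noise}, $\|\hat S_n\|_3\ge c$ with probability tending to one. Since $\|\hat B\|=O_p(1)$ and $n\tau_n^2\to\infty$,
\[
CvM_n\ge n\tau_n^2(\tau_n+\|\hat B\|)^{-2}\|\hat S_n\|_3^2\to_p\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.est}]
Lemma \ref{l.loc}(ii) and Assumption \ref{a.N}(ii) show that $\Gamma$ is injective. Lemma \ref{l.exp}(i) and (iii) give $\hat\Gamma\to_p\Gamma$. The range of $\Gamma$ is orthogonal to $\cT_0$, so Lemma \ref{l.exp}(ii) yields
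\[
\sqrt n\,\hat\Gamma^\top\hat S_n=n^{-1/2}\textstyle\sum_i\Gamma^\top\zeta_i+\Gamma^\top\Gamma\sqrt n(\hat\theta-\theta_0)+o_p(1).
\]
Substituting this into the definition of $\tilde\theta$ gives the expansion. Positive definiteness follows from \eqref{nondeg} with $y=\Gamma\gamma$ and $h=\gamma^\top\dot g$. Consistency of the variance estimator follows from Lemma \ref{l.exp}(iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.imp}]
We show that the null scores are dense, which is local just identification in the sense of Chen and Santos (2018). Multiply the normal densities of $(X,U)$ and $\epsilon$ by $1+ts(X,U)$ and $1+ts_0(\epsilon)$, and take $m(x)=tc+x$. Here $s$ and $s_0$ are bounded and centered, with $\E[Us|X]=0$ and $\E[\epsilon s_0]=0$. At $t=n^{-1/2}$ these laws lie in some $\mathcal N_n(C)$. Their latent scores $s+s_0+cU$ form a linear space. With ${\rm He}_j$ denoting the Hermite polynomials, its closure contains $U$, all ${\rm He}_k(\epsilon)$ with $k\ge2$, and all nonconstant products ${\rm He}_i(X){\rm He}_j(U)$ with $j\ne1$.

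Let a centered square-integrable function of $(Y,W)=(X+U,X+\epsilon)$ be orthogonal to this space. Its component in the Wiener chaos of order $k\ge1$ is the Wick polynomial of a homogeneous polynomial $q$ of degree $k$. Its Hermite coefficients in $(X,U,\epsilon)$ are the coefficients of $q(x+u,x+e)$. Orthogonality gives $q(x+u,x)=c_kux^{k-1}$, so $q(0,e)=-c_ke^k$. Then $c_k=0$, by orthogonality to ${\rm He}_k(\epsilon)$ if $k\ge2$ and to $U$ if $k=1$. The function is therefore zero.

Differentiability in quadratic mean is preserved when only $(Y,W)$ is observed, and the scores become conditional expectations given $(Y,W)$; see van der Vaart (1998, Section 25.5). We have shown that the observed null scores are dense among the centered square-integrable functions. Choose one within $\eta$ of the score $\E[U\Delta(X)|Y,W]$ of the alternative. The Hellinger bound for product measures shows that the two $n$-sample laws are asymptotically within $\eta$ in total variation. The limiting power is thus at most $\alpha+\eta$, and $\eta$ is arbitrary.
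\end{proof}

\begin{proof}[Proof of Theorem \ref{t.boot}]
Work under $H_0$ or $H_{1n}$, and condition on all variables except the multipliers. By Lemma \ref{l.exp}(iv), we may replace $\hat\zeta_i$ by $\zeta_i$. The element $n^{-1/2}\sum_iV_i\zeta_i$ is Gaussian, and its covariance $n^{-1}\sum_i\zeta_i\otimes\zeta_i$ converges in trace norm by the law of large numbers. It therefore converges weakly to $\G$, in probability. By Lemma \ref{l.exp}(iii) and Theorem \ref{t.null}, $c^*_{n,\alpha}$ converges in probability to the $(1-\alpha)$-quantile $c_\alpha>0$ of $\|\cP\G\|_3^2$. This proves the claim about size.

In an eigenbasis of the covariance of $\cP\G$, the limit under $H_{1n}$ is $\sum_j(\lambda_j^{1/2}Z_j+\mu_j)^2$, with independent standard normal $Z_j$ and $\lambda_j\ge0$. Each summand is stochastically increasing in $|\mu_j|$, so it suffices to treat a single nonzero $\mu_j$. If $\lambda_j=0$, the null limit is shifted by $\mu_j^2$, which strictly increases the probability of exceeding $c_\alpha$. If $\lambda_j>0$, the conditional probability of exceeding $c_\alpha$ strictly increases whenever the other summands total less than $c_\alpha$. That event has positive probability.

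Under $H_1$, the conditional mean of $CvM_n^*$ is at most $n^{-1}\sum_i\|\hat\zeta_i\|_3^2=O_p(1)$. Thus $c^*_{n,\alpha}=O_p(1)$, and Theorem \ref{t.fixed} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p.gen}]
Take $[a,b]=[0,L]$. In (i), the zeros of $M_f$ are $-\lambda+\ii\omega$, where $\omega$ is a nonzero multiple of $2\pi/L$. At such a point $M_{mf}$ is a nonzero multiple of $\int_0^Lm'(x)(1-\ee^{\ii\omega x})\,dx$, whose real part is nonzero.

For (ii), the lower bound in Lemma \ref{l.edge}(i) is uniform over a small $C^2$ neighborhood of any given $f$. The common zeros of nearby densities therefore lie in a fixed disc. By continuity they lie near the common zeros $z_1,\dots,z_J$ belonging to $f$, and there are none if $J=0$. This proves openness.

Each $z_j$ has imaginary part $\omega\ne0$, because $M_f>0$ on $\R$. We claim that the real-linear map $\varphi\mapsto(M_\varphi(z_j),M_{m\varphi}(z_j))\in\R^4$, defined on polynomials on $[0,L]$, has rank at least three. A nonzero functional annihilating its range gives $(c_1,c_2)\in\C^2$ with $\re[(c_1+c_2m(x))\ee^{\ii\omega x}]\equiv0$. This expresses $m$ as a nonconstant fractional linear function of $\tan\omega x$, which determines $(c_1,c_2)$ up to a real factor. The claim follows.

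Choose a space of polynomials of finite dimension $D$ on which all $J$ maps have rank at least three. Near $(0,z_j)$, the pairs $(\varphi,z)$ for which $z$ is a common zero for $f+\varphi$ lie in a manifold of dimension $D+2-3<D$. Their projections form a null set. Thus $m$ is regular for the normalized version of $f+\varphi$, for almost every small $\varphi$.
\end{proof}

\section{Lemmas and proofs}

From Lemma \ref{l.dist} onward, Assumptions \ref{a.D} and \ref{a.N} are in force. In Lemmas \ref{l.dist}--\ref{l.ent} we translate the $x$-axis so that $[a,b]=[0,L]$; their content is invariant under translation. Put $E(z)=\max(1,|\ee^{Lz}|)$.

\begin{lemma}\label{l.edge}
If $\varphi$ is Lipschitz on $[0,L]$ and zero elsewhere, then
\begin{equation}\label{edge}
zM_\varphi(z)=\varphi(L)\ee^{Lz}-\varphi(0)+o(E(z))\qquad\text{as }|z|\to\infty .
\end{equation}
If also $\varphi(0)\varphi(L)\ne0$, the following hold.
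\begin{enumerate}[label=(\roman*)]
\item For Lipschitz $m$ with $m(0)\ne m(L)$, $|M_\varphi|+|M_{m\varphi}|\asymp E(z)/|z|$ for large $|z|$.
\item $M_\varphi$ has infinitely many zeros in a vertical strip, and $|M_\varphi|\asymp E(z)/|z|$ on a set $\Omega_\varphi$. This set is obtained by removing from $\C$ a large disc about $0$ and the discs of radius $1/L$ about the solutions of $\varphi(L)\ee^{Lz}=\varphi(0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Integration by parts gives \eqref{edge} with remainder $-M_{\varphi'}$. This is $o(E)$, because $|M_y|\le\|y\|_{L^1}E$ and $\varphi'$ can be approximated in $L^1$ by smooth functions. Part (i) follows because the vectors $(\varphi(L),\varphi(0))$ and $(m(L)\varphi(L),m(0)\varphi(0))$ are linearly independent. Off the small discs, $|\varphi(L)\ee^{Lz}-\varphi(0)|\ge cE(z)$ by periodicity. This and Rouch\'e's theorem give (ii).
\end{proof}

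\begin{lemma}\label{l.id}
Let $m$ be regular for $f\in\cF$, and let $g_\theta$ be Lipschitz on $[-K,K]$. If $\E S_n(\theta,p)=0$ for some $p\in\cF$, then $p=f$ and $g_\theta=m$ on $[a,b]$.
\end{lemma}

\begin{proof}
Since $M_\epsilon\ne0$ near zero, \eqref{cross} and analyticity give $M_{mf}M_p=M_fM_{g_\theta p}$ on $\C$. This identity is preserved if we translate $(f,m)$ and $(p,g_\theta)$ separately, so that their supports become $[0,L]$ and $[0,L']$. By regularity, $k=M_p/M_f$ is entire and $M_{g_\theta p}=kM_{mf}$.

Let $z\to\pm\infty$ along $\R$ in $M_{g_\theta p}/M_p=M_{mf}/M_f$. By \eqref{edge}, $g_\theta(0)=m(0)$ and $g_\theta(L')=m(L)$. Lemma \ref{l.edge}(i) therefore applies to both pairs, and
\[
|k(z)|\asymp\exp\{(L'-L)\max(\re z,0)\}\qquad\text{for large }|z| .
\]
Thus $k$ has exponential type and finitely many zeros. By Hadamard's theorem, it is a polynomial times an exponential. Since $|k|\asymp1$ far out in the left half-plane, $k$ is constant, and $k(0)=1$. The original pairs are therefore translates of each other. The second component of $\E S_n(\theta,p)=0$ forces the translation to be zero.
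\end{proof}

\begin{lemma}\label{l.dist}
Let $v$ be a distribution supported in $[0,L]$ with $M_v(0)=M_v'(0)=0$, and let $h$ be bounded. If $Tv=f*(hf)$, then $v=0$ and $hf=0$.
\end{lemma}

\begin{proof}
Taking transforms gives $NM_v=MM_{gv-hf}$. Hence $k=M_v/M$ is entire and $kN=M_{gv-hf}$. The transform of a distribution supported in $[0,L]$ is bounded by $C(1+|z|)^CE(z)$. By Lemma \ref{l.edge}(i), $k$ has polynomial growth, so it is a polynomial. Consequently $v=k(-\partial_x)f$ and
\begin{equation}\label{comm}
hf=g\,k(-\partial_x)f-k(-\partial_x)(gf).
\end{equation}
Suppose $k\ne0$. Since $k(0)=k'(0)=0$, its degree $\ell$ is at least two. The right side of \eqref{comm} is then a differential operator of order $\ell-1\ge1$ with smooth coefficients, applied to $f$. Its leading coefficient is a nonzero multiple of $g'$, which does not vanish near $0$. The left side is square integrable. By elliptic regularity, $f$ is locally in $H^1$ near $0$, and hence continuous there. This contradicts the jump of $f$ at $0$. So $k=0$.
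\end{proof}

\begin{lemma}\label{l.comp}
Let $r\ge0$, and let $v_n$ be bounded in $H^{-r}$ and supported in $[-\eta_n,L+\eta_n]$, where $\eta_n\to0$. If $v_n\to0$ in $H^{-r-1}$ and $Tv_n\to0$ in $H^{-r+2}$, then $v_n\to0$ in $H^{-r}$.
\end{lemma}

\begin{proof}
Let $\sigma y=y(\cdot-L)$. Differentiating $f$ and $gf$ twice, with their jumps included, gives
\[
(Tv)''=Q_0v-\sigma Q_Lv+Rv .
\]
Here, for $s\in\{0,L\}$,
\[
Q_sv=f(s)[g-g(s)]\,v'+\bigl\{f(s)[g'-g'(s)]+f'(s)[g-g(s)]\bigr\}v ,
\]
and $Rv=f''*(gv)-(gf)''*v$, with the derivatives in $R$ taken inside $(0,L)$. The Fourier transforms of $f''$ and $(gf)''$ are bounded and vanish at infinity. Splitting into low and high frequencies shows that $Rv_n\to0$ in $H^{-r}$. Therefore
\begin{equation}\label{Q}
Q_0v_n-\sigma Q_Lv_n\to0\quad\text{in }H^{-r}.
\end{equation}
We localize in three steps.

\emph{Interior.} Let $\chi\in C_c^\infty(0,L)$. Multiply \eqref{Q} by $\chi$ and, separately, by $\sigma\chi$. For large $n$ only one term survives in each product, so $\chi Q_0v_n$ and $\chi Q_Lv_n$ tend to zero in $H^{-r}$. The operator $Q_0/f(0)-Q_L/f(L)$ equals $[g(L)-g(0)]\partial_x$ plus multiplication by a smooth function. Hence $\chi v_n'\to0$ in $H^{-r-1}$. By \eqref{sob}, $\chi v_n\to0$ in $H^{-r}$.

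\emph{Left endpoint.} Both coefficients of $Q_0$ vanish at $0$, and $g'(0)\ne0$. Using an integrating factor, we can write
\[
x(\rho_1v)'=\rho_2Q_0v\quad\text{on }(-\eta,\eta)
\]
for some $\eta<L/2$ and smooth nonvanishing functions $\rho_1,\rho_2$. Take $\chi_0\in C_c^\infty(-\eta,\eta)$ equal to one near $0$, and put $y_n=\chi_0\rho_1v_n$. Then
\[
xy_n'=\chi_0\rho_2Q_0v_n+x\chi_0'\rho_1v_n\to0\quad\text{in }H^{-r}.
\]
The first term is controlled by \eqref{Q}. The second is controlled by the interior step, since $v_n$ eventually vanishes on the negative part of the support of $\chi_0'$.

For compactly supported $y$ we have $M_{xy'}(z)=-(zM_y(z))'$, so $M_y(\ii t)=-\int_0^1M_{xy'}(\ii ut)\,du$. Since $r\ge0$, Minkowski's inequality gives the Hardy bound
\[
\|y\|_{(-r)}\le\int_0^1u^{-1/2}\,du\ \|xy'\|_{(-r)}=2\|xy'\|_{(-r)} .
\]
Thus $y_n\to0$, and so $\chi_0v_n\to0$, in $H^{-r}$.

\emph{Right endpoint.} Let $\chi$ be a cutoff supported so close to $L$ that $g\ne g(0)$ and $\sigma\chi_0=1$ on a neighborhood of its support. The preceding step gives $\chi\,\sigma Q_Lv_n\to0$ in $H^{-r-1}$. By \eqref{Q}, the same holds for $\chi Q_0v_n$, and hence for $\chi v_n'$. By \eqref{sob}, $\chi v_n\to0$ in $H^{-r}$. A partition of unity completes the proof.
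\end{proof}

\begin{lemma}\label{l.ent}
Suppose that Assumption \ref{a.S}(ii) holds. Let $h$ be bounded, and let $V$ be entire with $V(0)=V'(0)=0$ and
\begin{equation}\label{ode}
M\,g(\partial_z)V-NV=MM_{hf}.
\end{equation}
Then $V=0$ and $hf=0$.
\end{lemma}

\begin{proof}
Let $\ell\ge1$ be the degree of $g$. By regularity, $k=V/M$ is entire. Leibniz's rule turns \eqref{ode} into
\begin{equation}\label{keq}
g(\partial_z)(kM)-kN=\sum_{j=1}^{\ell}\frac{k^{(j)}}{j!}M_{g^{(j)}f}=M_{hf}.
\end{equation}
It suffices to show that $k$ is a polynomial, since Lemma \ref{l.dist} then applies to $v=k(-\partial_x)f$.

\emph{Step 1: a quadratic with vertex outside the support.} Let $g(x)=c_2(x-x_0)^2+c_0$ with $x_0\notin[0,L]$. Then \eqref{keq} reads $c_2(k'M^2\ee^{-2x_0z})'=MM_{hf}\ee^{-2x_0z}$. Integration gives
\[
c_2k'(z)M(z)^2=\int_0^{2L}\frac{(f*(hf))(s)}{s-2x_0}\ee^{zs}\,ds+c_3\ee^{2x_0z}.
\]
Let $z\to\infty$ through zeros of $M$ in a vertical strip. The Riemann--Lebesgue lemma gives $c_3=0$. Lemma \ref{l.edge}(ii) now gives $|k'(z)|\le C(1+|z|)^2$ on $\Omega_f$, and the maximum principle extends the bound to $\C$. So $k$ is a polynomial.

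Because $g'(0)g'(L)\ne0$, every other $g$ of degree at most two satisfies the root condition. We assume that condition from now on.

\emph{Step 2: $k$ has exponential type.} On $\Omega_f$ we have $g(\partial_z)V=(N/M)V+M_{hf}$, with $N/M$ bounded. Every $z\in\Omega_f$ can be joined to a fixed point by a path in $\Omega_f$ of length at most $C|z|$. Gronwall's inequality gives $|V(z)|\le C\ee^{C|z|}$ there. By Lemma \ref{l.edge}(ii) and the maximum principle, a bound of this form holds for $k$ on $\C$.

\emph{Step 3: the type is zero.} Let $B(x)=\sum_{j\ge0}k^{(j)}(0)x^{-j-1}$ be the Borel transform of $k$; see Boas (1954, Chapter 5). It is holomorphic for large $|x|$, and $k$ has type zero exactly when $B$ extends holomorphically to $\C\setminus\{0\}$. The Borel transform of $kM_\varphi$ is $\int\varphi(y)B(x-y)\,dy$. Differentiation in $z$ multiplies a Borel transform by $x$, up to an additive constant. With $\kappa(x,y)=[g(x)-g(y)]f(y)$, equation \eqref{keq} therefore gives, for large $|x|$,
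\[
\int_0^L\kappa(x,y)B(x-y)\,dy=A(x).
\]
Here $A(x)$ is $\int_0^Lh(y)f(y)(x-y)^{-1}dy$ plus a polynomial, so $A$ is holomorphic off $[0,L]$. Differentiating in $x$ and integrating by parts in $y$, we obtain
\begin{equation}\label{delay}
\kappa(x,0)B(x)-\kappa(x,L)B(x-L)+\int_0^L(\partial_x+\partial_y)\kappa(x,y)\,B(x-y)\,dy=A'(x).
\end{equation}

Consider a horizontal strip, or a half-strip unbounded to the left, that avoids $[0,L]$ and the roots of $g-g(0)$. On each horizontal line in it, \eqref{delay} is a Volterra equation of the second kind for $B(x)$, with a delay term. Starting from the known values far to the left, successive approximation gives a unique solution, which is $C^1$ in $(\re x,\im x)$. The coefficients are holomorphic in $x$, so $\partial B/\partial\bar x$ solves the homogeneous equation. It vanishes far to the left, and hence everywhere. Thus $B$ continues holomorphically along the strip. Likewise, solving for $B(x-L)$ continues $B$ from the right, as long as $x$ avoids $[0,L]$ and the roots of $g-g(L)$.

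Let $c_*$ be the infimum of those $c\ge0$ for which $B$ continues to $\{\im x>c\}$. If $c_*>0$, the root condition permits one of the two continuations along a thin strip around $\{\im x=c_*\}$. This contradicts the definition of $c_*$. So $B$ continues to the upper half-plane, and similarly to the lower one. The real part of the root condition permits continuation from the left along $(-\infty,0)$ and from the right along $(0,\infty)$. All these continuations agree on their overlaps by the identity theorem. Hence $k$ has type zero.

\emph{Step 4: $k$ is a polynomial.} By \eqref{keq} and Lemma \ref{l.edge},
\[
|k'(z)|\le C\sum_{j=2}^{\ell}|k^{(j)}(z)|+C|z|\qquad\text{on }\Omega_{g'f}.
\]
For $0<\delta\le1$, Step 3 shows that $A_\delta=\sup_z|k'(z)|\ee^{-\delta|z|}$ is finite. Cauchy's estimate with radius $1/\delta$ gives $|k^{(j)}(z)|\le C\delta A_\delta\ee^{\delta|z|}$ for $2\le j\le\ell$. Therefore $|k'(z)|\le C(\delta A_\delta+1/\delta)\ee^{\delta|z|}$ on $\Omega_{g'f}$. The components of the complement have bounded diameter, so the maximum principle yields $A_\delta\le C(\delta A_\delta+1/\delta)$, with $C$ independent of $\delta$. For small $\delta$ this gives $A_\delta\le C/\delta$. Taking $\delta=1/|z|$, we find $|k'(z)|\le C|z|$ for large $|z|$.
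\end{proof}

In the remaining lemmas, Assumption \ref{a.O} or Assumption \ref{a.S} also holds.

\begin{lemma}[Rigidity]\label{l.key}
Let $j\in\{1,3\}$, and let $h$ be bounded. Let $v_n\in L^2$ satisfy $\int v_n=0$ and be supported in $[a-\eta_n,b+\eta_n]$, where $\eta_n\to0$. If
\[
S(\theta_0,v_n)+\Lambda(h)\to0\quad\text{in }\HH_j,
\]
then $h=0$ a.e.\ on $[a,b]$ and $[v_n]_j\to0$.
\end{lemma}

\begin{proof}
The second component of \eqref{ST} gives $\int xv_n\to0$. Suppose first that $[v_n]_j$ is bounded. It is enough to prove the claims along a subsequence of an arbitrary subsequence.

Under Assumption \ref{a.O}, put $r=\beta+j+2$. The hypothesis gives $Tv_n\to f*(hf)$ in $H^{-r+2}$. Along a subsequence, $v_n\to v$ in $H^{-r-1}$, and $v$ satisfies the hypotheses of Lemma \ref{l.dist}. Thus $v=0$ and $hf=0$. Lemma \ref{l.comp} now gives $[v_n]_j\to0$.

Under Assumption \ref{a.S}, put $V_n=M_{v_n}$. For entire functions, local $L^2$ convergence implies locally uniform convergence. Dividing by $M_\epsilon$ on circles that avoid its zeros and using the maximum principle, we obtain
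\[
M\,g(\partial_z)V_n-NV_n\to MM_{hf}\quad\text{locally uniformly}.
\]
Along a subsequence, the derivatives of $V_n$ at zero of order below $\deg g$ converge. Solutions of linear differential equations depend continuously on the initial values and the forcing term, along any path that avoids the zeros of $M$. Hence $V_n$ is uniformly Cauchy on each circle avoiding those zeros. It therefore converges locally uniformly to an entire solution $V$ of \eqref{ode} with $V(0)=V'(0)=0$. Lemma \ref{l.ent} gives $hf=0$ and $V=0$, so $[v_n]_j\to0$.

Finally, suppose $[v_n]_j\to\infty$ along a subsequence. Then $v_n/[v_n]_j$ satisfies the hypotheses with $h=0$ and has norm one. This contradicts the bounded case.
\end{proof}

\begin{lemma}\label{l.loc}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For some $c>0$, $\|S(\theta,p)\|_1\ge c\,(|\theta-\theta_0|+[p-f]_1)$ on $\Theta\times\cF$.
\item If $h$ is bounded and $\Lambda(h)\in\cT_0$, then $h=0$ a.e.\ on $[a,b]$.
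\end{enumerate}
\end{lemma}

\begin{proof}
If (i) fails, there are $(\theta_n,p_n)$ with $\|S(\theta_n,p_n)\|_1=o(\rho_n)$, where $\rho_n=|\theta_n-\theta_0|+[p_n-f]_1>0$. The $\rho_n$ are bounded, so compactness and Lemma \ref{l.id} give $(\theta_n,p_n)\to(\theta_0,f)$. In particular, the endpoints of the supports converge. Put $v_n=(p_n-f)/\rho_n$, and pass to a subsequence along which $(\theta_n-\theta_0)/\rho_n\to\gamma$. By \eqref{taylor}, $S(\theta_0,v_n)-\Lambda(\gamma^\top\dot g)\to0$ in $\HH_1$. Lemma \ref{l.key} and Assumption \ref{a.N}(ii) give $\gamma=0$ and $[v_n]_1\to0$. This contradicts the definition of $\rho_n$.

For (ii), choose $v_n\in L^2[a,b]$ with $S(\theta_0,v_n)+\Lambda(h)\to0$ in $\HH_3$. Subtracting $f\int v_n$ from $v_n$ does not change $S(\theta_0,v_n)$. Now apply Lemma \ref{l.key} with $j=3$.
\end{proof}

\begin{lemma}\label{l.exp}
Under $H_{1n}$, with $\zeta_i$ computed from the null responses, the following hold.
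\begin{enumerate}[label=(\roman*)]
\item $|\hat\theta-\theta_0|+[\hat f-f]_1=O_p(n^{-1/2})$ and $\|\hat f-f\|_{L^1}=o_p(1)$.
\item There is a tight sequence $u_n$ in $\HH_3$ with $\cP_0u_n=o_p(1)$ such that
\[
\sqrt n\hat S_n=\frac1{\sqrt n}\sum_{i=1}^n\zeta_i+\Lambda(\Delta)-\Lambda\bigl(\sqrt n(\hat\theta-\theta_0)^\top\dot g\bigr)+u_n+o_p(1).
\]
\item $\hat\cP\to\cP$ and $\hat\cP_0\to\cP_0$ in probability, uniformly on compact subsets of $\HH_3$.
\item $n^{-1}\sum_i\|\hat\zeta_i-\zeta_i\|_3^2=o_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{cross},
\begin{equation}\label{drift}
\E S_n(\theta,p)=S(\theta,p)+n^{-1/2}(M_\epsilon M_{\Delta f}M_p,\,0).
\end{equation}
Together with \eqref{noise}, this gives $\sup_{\Theta\times\cF}\|S_n-S\|_1=O_p(n^{-1/2})$. Since $S(\theta_0,f)=0$, it follows that $\|S(\hat\theta,\hat f)\|_1=O_p(n^{-1/2})$. Lemma \ref{l.loc}(i) gives the rate, and compactness of $\cF$ gives convergence in $L^1$.

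(ii) By (i) and the operator bound for \eqref{noise}, evaluating \eqref{noise} at $(\hat\theta,\hat f)$ instead of $(\theta_0,f)$ changes it by $o_p(n^{-1/2})$. Replacing $Y_{(n)}$ by $Y$ in this centered average also changes it by $o_p(n^{-1/2})$, since $\E[(Y_{(n)}-Y)^2]\to0$. Equations \eqref{drift} and \eqref{taylor} now give the expansion, with
\[
u_n=S(\theta_0,v_n),\qquad v_n=\sqrt n(\hat f-f).
\]

Under Assumption \ref{a.O}, $v_n$ is bounded in probability in $H^{-\beta-3}$, and hence tight in $H^{-\beta-4}$. Since $|M(\ii t)|+|N(\ii t)|\le C/(1+|t|)$, equation \eqref{ST} gives
\[
\|S(\theta_0,v)\|_3\le C\|v\|_{(-\beta-4)}\quad\text{for }v\text{ supported in }[-K,K].
\]
So $u_n$ is tight. The endpoints of the support of $\hat f$ converge, so every weak limit of $v_n$ is almost surely supported in $[a,b]$. By dilation and mollification, such a distribution is a limit in $H^{-\beta-4}$ of functions in $C_c^\infty(a,b)$. Every weak limit of $u_n$ thus lies in $\cT_0$, which proves $\cP_0u_n=o_p(1)$.

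Under Assumption \ref{a.S}, part (i) and \eqref{taylor} give $\|u_n\|_1=O_p(1)$. The first component of $u_n$ is entire. By Montel's theorem and the decay of $w$, a set of entire functions that is bounded in $L^2(w)$ is relatively compact in $L^2(w^3)$. So $u_n$ is tight. If $y\perp\cT_0$, the function $x\mapsto\langle y,e(x)\rangle$ vanishes on $[a,b]$. It is real analytic, so it vanishes on $\R$. Hence $\cP_0u_n=0$.

(iii) In both cases, (i) gives $\sup_{|z|\le1}|M_{\hat f-f}(z)|=O_p(n^{-1/2})$. By Cauchy's estimate, $|\int x^j(\hat f-f)|$ is at most $j!$ times this supremum. By Jackson's theorem, a function $\varphi$ on $[-K,K]$ that is $1$-Lipschitz and bounded by one lies within $C/k$ of a polynomial of degree $k$. That polynomial is bounded, so its coefficients are at most $C^k$. Taking $k=\lceil\sqrt{\log n}\rceil$ yields
\[
\sup_\varphi\Bigl|\int\varphi\,(\hat f-f)\Bigr|\le\frac Ck+C^kk!\,O_p(n^{-1/2})=O_p\bigl((\log n)^{-1/2}\bigr).
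\]
Define
\[
B_0=\int e(x)\otimes e(x)f(x)\,dx,\qquad B=B_0+\sum_{l=1}^d\Lambda(\dot g_l)\otimes\Lambda(\dot g_l).
\]
Their kernels are $\cT_0^\perp$ and $\cT^\perp$. The maps $x\mapsto e(x)$ and $x\mapsto(M_\epsilon M\dot g_l(x)\ee^{zx},0)$ are Lipschitz from $[-K,K]$ to $\HH_3$. By \eqref{noise} and (i), their sample versions are uniformly within $O_p(n^{-1/2})$ of them. Hence $\|\hat B-B\|+\|\hat B_0-B_0\|=O_p((\log n)^{-1/2})$. The resolvent identity and Assumption \ref{a.D}(iv) give
\[
\|\hat\cP-\tau_n(\tau_nI+B)^{-1}\|\le\|\hat B-B\|/\tau_n=o_p(1).
\]
By the spectral theorem, the contractions $\tau_n(\tau_nI+B)^{-1}$ converge to $\cP$ pointwise, and hence uniformly on compact sets. The argument for $\hat\cP_0$ is the same.

(iv) The norm $\|\hat\zeta_i-\zeta_i\|_3$ is at most
\[
C\Bigl(1+\int_\Pi|\ee^{z\epsilon_i}|^2\ee^{4K|\re z|}w\Bigr)^{1/2}
\Bigl\{|Y_{(n)i}-Y_i|+(1+|Y_i|)\bigl(\|\hat f-f\|_{L^1}+\|g_{\hat\theta}\hat f-gf\|_{L^1}\bigr)\Bigr\}.
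\]
The claim follows from (i), \eqref{mom}, the independence of $\epsilon$, and Markov's inequality.
\end{proof}

\end{document}
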